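# From Proxies to Bundled Interventions: *The Limits of Principal Alignment for Binary Effect Modifiers*

Claude

*Autonomous unpublished manuscript*

## Abstract

Cadei et al. (2026) prove that NEXIS recovers one principal proxy per latent effect modifier, and that these proxies determine the conditional treatment effect. We ask whether they also determine the effect of intervening on several modifiers at once. Consider $r$ independent binary modifiers with prevalences bounded away from 0 and 1. Give the analyst unlimited data, and true labels for one modifier at a time. We prove that two effect functions can generate identical data under an exactly aligned and sufficient dictionary *if and only if* the effect has the same joint law with each single modifier. For every such pair, the proxies can be given average error at most $r^{o(1)}\sqrt{(1+\mathrm H(\tau))/r}$, where $\mathrm H(\tau)$ is the entropy of the effect. In the worst case this rate is optimal up to the factor $r^{o(1)}$. Under an overlap condition, the dictionary meets every assumption of the NEXIS theorem. The proof rests on a new transport inequality for two laws on the cube with a common mean.

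## 1 Introduction

A policymaker who knows what modifies a program's impact will want to change those conditions, often several together. Cadei et al. (2026) offer a route from unstructured measurements to such decisions. Their algorithm NEXIS selects coordinates $Z$ of a learned dictionary that stand in for the latent direct modifiers $W$. Their main result, which we call the *NEXIS theorem*, includes the identity
$$\tau^{do}(W)=\mathbb E[\tau\mid Z]\quad\text{a.s.}\tag{1}$$
They take (1) to support comparisons between bundles of modifiers, and regard interventions on a single modifier as the harder target.

> **Motivation: *Which investments belong together?*** Suppose that a cash transfer works better where certain pairs of local conditions coincide. Each condition has an accurate satellite proxy, validated by its own field survey. Together the proxies explain all the heterogeneity in a very large trial. Does this evidence tell us which conditions to supply together?

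In general it does not. Identity (1) is correct, but it cannot be strengthened to identification of the function $\tau^{do}$. We determine exactly which pairs of functions can be confused, and how accurate the proxies can be when this happens.

Our contributions, for binary modifiers with prevalences bounded away from 0 and 1, are:

- a **complete characterization** of the confusable pairs, which applies even when the law of the modifiers is known and they are independent (Theorem 4.1);
- an **upper bound on the proxy error needed to confuse any such pair**, with a worst-case lower bound that matches it up to $e^{O(\sqrt{\log r})}$ (Theorems 4.1 and 4.2);
- a **transport inequality with exactly matched conditional means**, which drives the construction (Theorem 4.3).

## 2 Identification from Aligned Proxies

Logarithms are natural. We write $\mathrm H$ for entropy, $I$ for mutual information, and $\mathrm{TC}(W)=\sum_k\mathrm H(W_k)-\mathrm H(W)$ for total correlation, which is zero under independence.

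### 2.1 Worlds and dictionaries

A *world* consists of a random vector $W\in\{0,1\}^r$ of direct modifiers and an effect function $g:\{0,1\}^r\to\mathbb R$. The effect is $\tau=g(W)$, so $\tau^{do}=g$. A *dictionary* is a finite-valued vector $Z=(Z^1,\dots,Z^r)$ jointly distributed with $W$. The outcome is $Y=Y(0)+T\tau$. Here $T$ is a fair coin, $Y(0)$ is standard normal, and $T$, $Y(0)$ and $(W,Z)$ are independent.

We take $Z$ itself as the pre-treatment measurement, and we tell the analyst that $Z^k$ is the proxy for $W_k$.

> **Definition 1 (Exact dictionary).** $Z$ is *exact* if $\tau$ is a function of $Z$, and $W_k\perp Z^{[r]\setminus\{k\}}\mid Z^k$ for every $k$. It is also *regular* if:
>
> i. $W_k\perp Z^{[r]\setminus\{i\}}\mid Z^i$ fails whenever $i\ne k$;
>
> ii. $\mathbb E[\tau\mid Z^{A\cup\{k\}}]\neq\mathbb E[\tau\mid Z^A]$ with positive probability whenever $k\notin A$.

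Exactness is Measurement and Representation Sufficiency together with the screening condition of Principal Alignment. Regularity adds uniqueness of the alignment and mean-adjacency faithfulness. The composition clause of faithfulness is vacuous here, and Wald tests on cell contrasts are valid and consistent. An exact regular dictionary therefore meets all the hypotheses of the NEXIS theorem.

### 2.2 What the analyst knows

> **Definition 2 (Confusable worlds).** The *record* is the list of laws of $(W_k,Z,T,Y)$ for $k\in[r]$. Its *error* is
> $$\delta=\frac1r\sum_{k=1}^r\min_\phi\mathbb P\big(\phi(Z^k)\ne W_k\big).$$
> Two worlds are *confusable* with error $\delta$ if they have exact dictionaries with the same record, of error $\delta$.

The record contains more than NEXIS sees. It includes an unlimited supervised audit of each modifier, such as the alignment checks in Appendix C of Cadei et al. It lacks only labels for several modifiers on the same unit.

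## 3 On the distinction between Unit Effects and Effect Functions

Identity (1) gives the effect for each existing unit. A bundled intervention needs $g(w)$ at a chosen $w$. Between the two lies the *profile* of a world: the list of laws of $(\tau,W_k)$ for $k\in[r]$.

**Single interventions are identified.** For an exact dictionary,
$$\tau=\mathbb E[Y\mid Z,T=1]-\mathbb E[Y\mid Z,T=0].$$
So the record determines the profile. With independent modifiers, the profile gives the whole law of $\tau$ under $do(W_k=a)$.

**Additive scores are identified.** Let $g$ be a nondecreasing function of $\langle\beta,w\rangle$. Let $g'$ have the same profile under the same full-support law of $W$. For each $t$, write $\{g>t\}=\{\langle\beta,w\rangle>c\}$ with $c$ not attained by the score. Then
$$\mathbb E\big[(\langle\beta,W\rangle-c)(\mathbf 1\{g(W)>t\}-\mathbf 1\{g'(W)>t\})\big]=0 .$$
The integrand is positive wherever the indicators differ, so $g=g'$. This is the argument of Chow (1961). It covers the additive effect in the main NEXIS benchmark.

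**Beyond the profile.** One might expect accurate proxies to reveal much more. To show otherwise, we must reproduce the probabilities $\mathbb P(W_k=1\mid Z)$ *exactly* in two prescribed worlds, while keeping them close to 0 or 1.

## 4 Confusing Two Worlds with Accurate Proxies

Consider two worlds $(W,g)$ and $(W',g')$ with the same profile. Let $\mu_t$ and $\nu_t$ be the laws of their modifiers given effect value $t$. Put $K_t=\operatorname{conv}(\operatorname{supp}\mu_t)\cap\operatorname{conv}(\operatorname{supp}\nu_t)$. The next assumption is needed only for regularity.

> **Assumption 1 (Overlap).** Some $K_t$ has nonempty interior. For each $k$, there are $t\ne t'$ and points of $K_t$ and $K_{t'}$ that agree outside coordinate $k$.

> **Theorem 4.1 (Identification limit).** Let $r\ge2$ and $0<p\le1/2$. Consider two worlds whose binary modifiers have prevalences in $[p,1-p]$, and put $D=1+\mathrm H(\tau)+\mathrm{TC}(W)+\mathrm{TC}(W')$. For a constant $C$ depending only on $p$, the following are equivalent:
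>
> (a) the worlds have the same profile;
>
> (b) they are confusable;
>
> (c) they are confusable with error $\delta\le e^{C\sqrt{\log r}}\sqrt{D/r}$.
>
> Under (a) and Overlap, the dictionaries in (c) can be chosen regular.

With independent modifiers and polynomially many effect values, the bound is $r^{-1/2+o(1)}$.

> **Theorem 4.2 (Lower bound).** Let $r=2nb$, with $b\ge1$ and $n\ge3$ odd. There are two worlds with independent fair modifiers and $\mathrm H(\tau)=b\log2$ that satisfy (a) and Overlap, and are confusable only with error $\delta\ge\frac15\sqrt{b/r}$.

The main step is the following statement about the cube.

> **Theorem 4.3 (Common anchor).** Let $r\ge2$, and let $P$ be a product law on $\{0,1\}^r$ with means in $[p,1-p]$, where $0<p\le1/2$. Let $\mu,\nu$ have the same mean, with $\mathrm{KL}(\mu\|P)\le\kappa$ and $\mathrm{KL}(\nu\|P)\le\kappa$ for some $\kappa\ge1$. Then $U\sim P$, $W\sim\mu$ and $W'\sim\nu$ can be coupled so that
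> $$\mathbb E[W\mid U]=\mathbb E[W'\mid U],\qquad \mathbb E|W-U|_1+\mathbb E|W'-U|_1\le e^{C\sqrt{\log r}}\sqrt{r\kappa},$$
> where $C$ depends only on $p$.

*Proof sketch.* By convex separation, it suffices to find for each vector field $\xi$ a cheap coupling with $\mathbb E\langle\xi(U),W-W'\rangle\ge0$. If a low-information summary of $U$ explains part of $\xi$, we cancel that part by making $W$ and $W'$ independent of the summary. If no such summary explains the rest, we can correlate a copy of $U$ with it. At a suitable information scale, this gain exceeds the loss from transporting $P$ to $\mu$ and $\nu$. Theorem 4.1 follows by applying Theorem 4.3 at each effect value. Appendices A to C give the full proofs.

## 5 Related Work

**Effects of latent variables.** *Partial identification* from separately known marginals or misclassified data is classical (Cross and Manski, 2002; Molinari, 2008). *Calibration-based* methods recover the effect of a latent group or class from its membership probabilities (Kurbucz, 2026; Lan et al., 2026). Here they would need probabilities for all $2^r$ configurations, whereas the record supplies $r$ marginals. Theorem 4.1 describes the resulting loss for every pair of effect functions.

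**Concept leakage.** Concept activations can carry task information beyond their labels (Mahinpei et al., 2021), and correcting a concept can then harm a predictor (Verghese et al., 2026). Our dictionaries use the same freedom, which Principal Alignment allows. Our conclusion concerns the true effect function, and it applies to every estimator.

**Transport and decompositions.** Without the equality of conditional means, Theorem 4.3 follows from the coupling of Marton (1996), which we use throughout. *Measure decompositions* split one law into near-product or weakly correlated components (Austin, 2018; Eldan, 2018). We need to split two laws at once, with equal weights and equal component means.

| Result | Laws treated | What is controlled |
|---|---|---|
| Marton (1996) | one, against a product | distance, and approximate conditional means |
| Austin (2018), Eldan (2018) | one | dependence within components |
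| Theorem 4.3 | two, against a product | distance, and exactly equal conditional means |

Theorem 4.3 implies that two dense subsets of the cube with a common barycenter have convex hulls that meet near a typical vertex. This resembles the Gaussian correlation inequality (Royen, 2014), which we do not use. Lemma A.2 combines the innovations idea (Kailath, 1968) with an energy decrement in the style of Frieze and Kannan (1999).

## 6 Consequences for Policy Interpretation

### 6.1 Case study 1: complements or substitutes

Let $r=2n$ with $n\ge3$ odd, let $W$ be uniform, and write $s=2w-1$. Take
$$g(w)=\operatorname{sign}\sum_{i=1}^n s_{2i-1}s_{2i},\qquad g'=-g .$$
This is the case $b=1$ of Theorem 4.2. The least error at which these worlds are confusable is therefore $r^{-1/2+o(1)}$, and regular dictionaries attain this rate.

Every configuration that makes the treatment helpful in one world makes it harmful in the other. A rule that picks a configuration from the common record has expected effect at most 0 in one of the worlds. The optimum is 1 in both.

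### 6.2 Case study 2: unknown synergies

Let $r=2n\ge6$, with i.i.d. modifiers of any fixed prevalence in $(0,1)$. For a perfect matching $\mathcal M$ of $[r]$, put
$$g_{\mathcal M}(w)=\sum_{\{k,l\}\in\mathcal M}w_kw_l .$$
By symmetry, all matchings have the same profile. Overlap holds because $(1/n,\dots,1/n)$ lies in $K_1$ and in the interior of $K_0$. Also $\mathrm H(\tau)\le\log(n+1)$.

Hence any two matchings, even two with no pair in common, are confusable by regular dictionaries of error at most $r^{-1/2+o(1)}$. Knowing that the effect is monotone and quadratic does not reveal which conditions belong together.

## 7 Conclusion

With many independent binary modifiers, aligned and separately audited proxies guarantee identification of the profile and nothing more. This remains so at a proxy error of $r^{o(1)}\sqrt{(1+\mathrm H(\tau))/r}$. Joint labels would restore identification. So would conditional independence of the modifiers given $Z$, since the record would then determine the law of $(W,Z)$.

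The result has three limits. Our dictionaries are adversarial, and we do not claim that trained autoencoders produce them. The error bound is informative only for large $r$, so it says little about a handful of accurately measured modifiers. Finally, we do not know whether the factor $e^{C\sqrt{\log r}}$ can be removed.

# Appendix

## A Proof of Theorem 4.3

Write $\bar p=(p_1,\dots,p_r)$ for the mean of $P$, and $\bar w$ for the common mean of $\mu$ and $\nu$. For a random vector $y$, put $\|y\|=(\mathbb E|y|_2^2)^{1/2}$. Constants $C$ depend only on $p$ and may change between lines. The *cost* of a coupling is $\mathbb E|W-U|_1+\mathbb E|W'-U|_1$. If $\kappa>r$ the independent coupling suffices, so assume $\kappa\le r$.

After recalling Marton's coupling, we take three steps:

i. **Reduction:** replace the constraints by one inequality for a bounded vector field.

ii. **Probing:** either summarize the field or find a vector correlated with it.

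iii. **Choice of scale:** find a scale at which this correlation is cheap to use.

### A.1 Marton's coupling

> **Lemma A.1 (Marton).** Let $Q$ be a law on $\{0,1\}^r$ and $d=\mathrm{KL}(Q\|P)$. There is a coupling of $V\sim P$ and $W\sim Q$ with
> $$\mathbb E|W-V|_1\le\sqrt{rd},\qquad\|\mathbb E[W\mid V]-V\|\le\sqrt d/p,\qquad|\mathbb EW-\bar p|_2\le\sqrt d .$$

*Proof.* Take independent uniforms $\omega_k$ on $[0,1]$. Set $V_k=\mathbf 1\{\omega_k\le p_k\}$ and $W_k=\mathbf 1\{\omega_k\le q_k\}$, where $q_k=Q(W_k=1\mid W_{<k})$. The chain rule and Pinsker's inequality give $\sum_k\mathbb E(q_k-p_k)^2\le d$. This yields the first and third bounds.

Given $V$ and $\omega_{<k}$, the variable $\omega_k$ is uniform on an interval of length at least $p$. So $W_k\ne V_k$ with conditional probability at most $|q_k-p_k|/p$. Jensen's inequality gives the second bound. ∎

To *move* a vector from $P$ to $Q$, or from $Q$ to $P$, means to apply the corresponding conditional kernel of this coupling with fresh randomness.

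### A.2 Reduction to a bounded field

Let $R=e^{C\sqrt{\log r}}\sqrt{r\kappa}$. As the coupling ranges over those of cost at most $R$, the arrays $(\mathbb E[(W-W')\mathbf 1\{U=u\}])_u$ form a compact convex set. It is nonempty by Lemma A.1, and we must show that it contains zero. By separation, it suffices to find for each $\xi:\{0,1\}^r\to\mathbb R^r$ a coupling of cost at most $R$ with
$$\mathbb E\langle\xi(U),W-W'\rangle\ge0.\tag{2}$$

Write $\xi=\xi(U)$. Since $\mu$ and $\nu$ have the same mean, we may assume $\mathbb E\xi=0$. Define the seminorm
$$|v|_*=\mathbb E_\mu|\langle v,W-\bar w\rangle|+\mathbb E_\nu|\langle v,W'-\bar w\rangle|\le2\sqrt r\,|v|_2 .$$
If $\mathbb E|\xi|_*=0$, every coupling satisfies (2). Otherwise rescale so that $\mathbb E|\xi|_*=1$.

Apply Auerbach's lemma to the quotient by the null space of the seminorm. It gives at most $r$ vectors $v_i$ and linear functionals $\ell_i$ such that, for all $v$,
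$$|v_i|_*=1,\qquad|\ell_i(v)|\le|v|_*,\qquad\Big|v-\sum_i\ell_i(v)v_i\Big|_*=0.$$
Expanding in this basis shows that, under every coupling,
$$|\zeta|_*\le\theta\ \text{ a.s.}\quad\Longrightarrow\quad|\mathbb E\langle\zeta,W-W'\rangle|\le r\theta.\tag{3}$$

*A reserve coupling.* Since $\sum_i\mathbb E|\ell_i(\xi)|\ge1$, some $i$ has $\mathbb E|\ell_i(\xi)|\ge1/r$. Put $\alpha=\operatorname{sign}\ell_i(\xi)$ and $v=\mathbb E[\alpha\xi]$, so that $|v|_*\ge\ell_i(v)\ge1/r$. Let $\beta(w)=\operatorname{sign}\langle v,w-\bar w\rangle$. Give $(U,W)$ and $(U,W')$ the densities
$$1+\tfrac14(\alpha-\mathbb E\alpha)(\beta-\mathbb E_\mu\beta),\qquad1-\tfrac14(\alpha-\mathbb E\alpha)(\beta-\mathbb E_\nu\beta)$$
with respect to $P\otimes\mu$ and $P\otimes\nu$. The marginals are correct, and the left side of (2) equals $|v|_*/4\ge1/(4r)$.

Using this coupling with probability $1/r$ adds at most 2 to the cost. It therefore suffices to reach $-1/(4r^2)$ in place of 0 in (2).

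*Degenerate directions.* Let $\Sigma$ be the covariance matrix of $\mu$, and let $F$ be the span of its eigenvectors with eigenvalue at most $p/8$. Apply Lemma A.1 to $\mu$ and put $e=\mathbb E[W\mid V]-V$. For a unit vector $v\in F$,
$$p/2\le\operatorname{Var}\langle v,V\rangle\le2\operatorname{Var}\langle v,W\rangle+2\mathbb E\langle v,e\rangle^2\le p/4+2\mathbb E\langle v,e\rangle^2 .$$
Summing over an orthonormal basis of $F$ gives $\dim F\le8\kappa/p^3$.

For any $v$, write $v=v_F+v_\perp$ for its orthogonal decomposition. Since $|\Sigma v|_2\le\sqrt r\,|v|_*$,
$$|v_\perp|_2\le(8\sqrt r/p)|v|_*,\qquad|v_F|_*\le(17r/p)|v|_* .$$

The event $O=\{|\xi|_*>r\}$ has probability at most $1/r$. Off $O$, the vector $\xi_F$ lies in the $|\cdot|_*$-ball of radius $17r^2/p$ in $F$. By the volume bound, this ball has a $1/(8r^3)$-net of size at most $e^{C\kappa\log r}$.

Let $J_*$ record whether $O$ occurs, together with $U$ on $O$ and the net point nearest to $\xi_F$ off $O$. Then $\mathrm H(J_*)\le C\kappa\log r$, and
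$$\xi=(\text{a function of }J_*)+\zeta+\psi,\qquad|\zeta|_*\le\frac1{8r^3},\qquad|\psi|_2\le\frac{8r^{3/2}}p,$$
where $\psi=\xi_\perp\mathbf 1_{O^c}$.

A *summary* is a finite-valued random variable $J$, defined jointly with $U$, that determines $J_*$. A *refinement* of $J$ is a summary that determines $J$. Put
$$\psi_J=\psi-\mathbb E[\psi\mid J],\qquad\rho(J)=\|\psi_J\|.$$
If $W$ and $W'$ are each independent of $J$, functions of $J$ contribute nothing to (2). By (3), it remains to find a summary $J$ and such a coupling, of cost at most $R-2$, with
$$\mathbb E\langle\psi_J,W-W'\rangle\ge-\frac1{8r^2}.\tag{4}$$

Given $J$, we can move $U$ from its conditional law to $P$. The result, denoted $U^J$, has law $P$ and is independent of $J$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E|U^J-U|_1\le\sqrt{r\,I(U;J)}.\tag{5}$$

### A.3 Probing

An *$h$-probe* for $J$ is a vector $S\sim P$, independent of $J$, with
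$$I(S;U,J)\le2h/p,\qquad\mathbb E\langle\psi_J,S\rangle\ge\rho(J)\sqrt h/16 .$$

> **Lemma A.2.** Let $\rho(J)>0$ and $h\ge1$. Either $J$ has an $h$-probe, or it has a refinement $J^+$ with
> $$\rho(J^+)\le\rho(J)/2,\qquad I(U;J^+)\le I(U;J)+Ch\log r .$$

*Proof.* Put $y=\sqrt h\,\psi_J/\rho(J)$, so $\|y\|^2=h$. Let $a_k$ be $y_k$ clipped to $[-p/2,p/2]$. Generate $S$ sequentially by
$$\mathbb P(S_k=1\mid U,J,S_{<k})=p_k+d_k,\qquad d_k=a_k-\mathbb E[a_k\mid J,S_{<k}].$$
These are probabilities because $|d_k|\le p$. Given $(J,S_{<k})$ they average to $p_k$, so $S\sim P$ independently of $J$. Bounding relative entropy by chi-square gives
$$I(S;U,J)\le\sum_k\frac{\mathbb Ed_k^2}{p_k(1-p_k)}\le\frac{2h}p .$$
Both $a_k$ and $y_k-a_k$ are nondecreasing functions of $y_k$, so their conditional covariance is nonnegative. Hence
$$\mathbb E\langle y,S\rangle=\sum_k\mathbb E\operatorname{Cov}(y_k,a_k\mid J,S_{<k})\ge\sum_k\mathbb Ed_k^2 .$$
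If the last sum is at least $h/16$, then $S$ is an $h$-probe.

Otherwise $\|a-\mathbb E[a\mid J,S]\|\le\sqrt h/4$, since further conditioning reduces the residual. Let $N_k$ be $8(y_k-a_k)/p$ rounded toward zero. Then
$$|y_k-a_k-pN_k/8|\le|a_k|/4,$$
because the left side is at most $p/8$ and vanishes unless $|a_k|=p/2$. So a function of $J^+=(J,S,N)$ approximates $y$ within $\sqrt h/2$ in $\|\cdot\|$. This gives $\rho(J^+)\le\rho(J)/2$.

Finally, $\mathbb E|N|_1\le\|N\|^2\le64h/p^2$. Comparing with the law on $\mathbb Z^r$ proportional to $r^{-|x|_1}$ gives
$$\mathrm H(N)\le\mathbb E|N|_1\log r+r\log\frac{r+1}{r-1}\le Ch\log r .$$
Now use $I(U;J^+)\le I(U;J)+I(S;U,J)+\mathrm H(N)$. ∎

A probe may be far from $U$. The next lemma obtains half of its gain at a controlled distance from $U$. Put $\varepsilon=p^{3/2}/100$.

> **Lemma A.3.** Suppose that $J'$ has an $h$-probe, and a refinement $J''$ with $\rho(J'')\le\varepsilon\rho(J')$. Then there are $V^+,V^-\sim P$, each independent of $J'$, with
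> $$\mathbb E\langle\psi,V^+-V^-\rangle\ge\frac{\rho(J')\sqrt h}{32},\qquad\mathbb E|V^\pm-U|_1\le\sqrt{r\,I(U;J'')}+\sqrt{2rh/p}.$$

*Proof.* Realize the probe $S$ and $J''$ as conditionally independent given $(U,J')$. Then
$$I(S;J'')\le I(S;U,J'')=I(S;U,J')\le2h/p .$$
Take $V^-=U^{J''}$. Given $J''$, move $V^-$ from $P$ to the conditional law of $S$, and call the result $V^+$. Then $(V^+,J'')$ has the law of $(S,J'')$, so $V^+\sim P$ independently of $J'$. The average relative entropy of this move is $I(S;J'')$. The distance bounds now follow from (5) and Lemma A.1.

Splitting $\psi=\mathbb E[\psi\mid J'']+\psi_{J''}$ gives
$$\mathbb E\langle\psi,V^+-V^-\rangle=\mathbb E\langle\psi,S-\bar p\rangle-\mathbb E\langle\psi_{J''},S-\bar p\rangle+\mathbb E\langle\psi_{J''},V^+-V^-\rangle .$$
We bound the three terms in turn.

- The first equals $\mathbb E\langle\psi_{J'},S\rangle\ge\rho(J')\sqrt h/16$.
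- For the second, condition on $(U,J'')$. Cauchy–Schwarz and the third bound of Lemma A.1 bound its absolute value by $\rho(J'')\sqrt{2h/p}$.
- For the third, condition on $(U,J'',V^-)$. The second bound of Lemma A.1 bounds its absolute value by $\rho(J'')\sqrt{2h/p}\,/p$.

The two errors total at most $2\sqrt2\,\varepsilon p^{-3/2}\rho(J')\sqrt h\le\rho(J')\sqrt h/32$. ∎

### A.4 Choice of scale

Put
$$L=e^{\sqrt{\log r}},\qquad M=\lceil\sqrt{\log r}\rceil,\qquad h_0=(64/p)^2\varepsilon^{-2M}\kappa,\qquad h_i=L^ih_0 .$$
Then $h_M\ge r$.

*(i) The first scale.* Starting from $J_*$, apply Lemma A.2 with $h=h_0$ until $\rho\le p/(16r^3)$ or an $h_0$-probe exists. Since $\rho(J_*)\le8r^{3/2}/p$, this takes at most $C\log r$ refinements. The resulting summary $J_0$ has $I(U;J_0)\le Ch_0\log^2r$.

Let $V,V'\sim P$ each be independent of $J_0$. Move $V$ to $W\sim\mu$ and $V'$ to $W'\sim\nu$. Each result is still independent of $J_0$, and Lemma A.1 gives
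$$\mathbb E\langle\psi_{J_0},W-W'\rangle\ge\mathbb E\langle\psi_{J_0},V-V'\rangle-2\rho(J_0)\sqrt\kappa/p.\tag{6}$$
If $\rho(J_0)\le p/(16r^3)$, take $V=V'=U^{J_0}$. Since $\kappa\le r$, this proves (4), at a cost bounded in (iv). Otherwise $J_0$ has an $h_0$-probe.

*(ii) Later scales.* For $i=1,\dots,M-1$, refine $J_{i-1}$ by Lemma A.2 with $h=h_i$.

- If $\rho$ falls to $\varepsilon\rho(J_{i-1})$ or below, stop the whole procedure and call the current summary $J''$.
- If an $h_i$-probe appears before that, call the current summary $J_i$ and go to the next scale.

If we reach $i=M$, stop with $J''=(J_{M-1},U)$. This summary has $\rho(J'')=0$ and $I(U;J'')\le r\le h_M$.

At the stopping index $i$, put $J'=J_{i-1}$ and $h=h_{i-1}$. The hypotheses of Lemma A.3 hold. Each later scale used at most $\lceil\log_2(1/\varepsilon)\rceil$ refinements, so
$$\rho(J')\ge\varepsilon^M\rho(J_0),\qquad I(U;J'')\le CLh\log^2r .$$

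*(iii) Mixture.* Toss an independent coin with success probability $\eta=\sqrt{h_0/h}\le1$. On success, take $(V,V')=(V^+,V^-)$ from Lemma A.3. Otherwise take $V=V'=U^{J_0}$. Each of $V,V'$ has law $P$ and is independent of $J_0$. Moreover,
$$\mathbb E\langle\psi_{J_0},V-V'\rangle=\eta\,\mathbb E\langle\psi,V^+-V^-\rangle\ge\frac{\varepsilon^M\rho(J_0)\sqrt{h_0}}{32}=\frac{2\rho(J_0)\sqrt\kappa}p .$$
So the right side of (6) is nonnegative, and (4) holds.

*(iv) Cost.* The moves to $\mu$ and $\nu$ cost at most $2\sqrt{r\kappa}$. By (5), using $U^{J_0}$ costs at most $C\sqrt{rh_0}\log r$. The coin's success, when used, contributes at most
$$C\eta\sqrt{rLh}\,\log r=C\sqrt{rLh_0}\,\log r .$$
The total is at most $C\varepsilon^{-M}\sqrt L\,(\log r)\sqrt{r\kappa}$, whatever $\xi$ is. This is at most $R-2$ for a large enough constant in $R$, which proves Theorem 4.3. ∎

## B Proof of Theorem 4.1

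Clearly (c) implies (b), and Section 3 shows that (b) implies (a). Assume (a). The two effects then have the same law, and $\mu_t$ and $\nu_t$ have the same mean for each $t$.

*(i) Anchors.* Let $P$ be the product of the common marginals. Put $\kappa_t=1+\mathrm{KL}(\mu_t\|P)+\mathrm{KL}(\nu_t\|P)$. Since $\tau$ is a function of $W$,
$$\mathbb E\,\mathrm{KL}(\mu_\tau\|P)=\mathrm{TC}(W)+\mathrm H(\tau).$$
The same identity holds in the second world, so $\mathbb E\kappa_\tau\le2D$.

Draw $\tau$, and then draw $(U,W,W')$ from Theorem 4.3 applied to $\mu_\tau$ and $\nu_\tau$. Both worlds have their prescribed laws, and $g(W)=g'(W')=\tau$. Define
$$q=\mathbb E[W\mid U,\tau]=\mathbb E[W'\mid U,\tau].$$

*(ii) The dictionary.* Index the effect values by a cyclic group. Using fresh randomness, draw $\sigma_1,\dots,\sigma_r$ uniformly subject to their sum being the index of $\tau$. Set
$$Z^k=(U_k,q_k,\sigma_k).$$
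Each coordinate has finitely many values, so it can be recoded injectively as a real activation.

The vector $Z$ determines $\tau$. Given $(U,\tau)$ it is independent of $(W,W')$, so
$$\mathbb P(W_k=1\mid Z)=\mathbb P(W'_k=1\mid Z)=q_k .$$
This is a function of $Z^k$. Hence $Z$ is exact in both worlds, and the records coincide. Predicting $W_k$ by $U_k$ gives
$$\delta\le e^{C\sqrt{\log r}}\,\mathbb E\sqrt{\kappa_\tau/r}\le e^{C\sqrt{\log r}}\sqrt{2D/r}.$$
Enlarging $C$ proves (c).

*(iii) Regularity.* Every $z\in K_t$ is the mean of a law on $\operatorname{supp}\mu_t$ and of a law on $\operatorname{supp}\nu_t$. We can remove the same small weight of these two laws from $\mu_t$ and $\nu_t$. Call the removed part an *atom* $(t,z)$. The remainders still have equal masses and equal means.

By Overlap, we can remove the following atoms and assign them new symbols.

- **Block 0** has one atom for each corner $z$ of a small axis-parallel cube inside one $K_t$. On it, $Z^k=(\text{block }0,z_k)$.
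- **Block $j$**, for $j\in[r]$, has two atoms $(t,z)$ and $(t',z')$, with $t\ne t'$ and $z,z'$ equal outside coordinate $j$. On each, $Z^k$ gives the block number and the $k$th coordinate of the atom's point. The coordinate $Z^j$ also gives the effect value.

Choose the total weight below $1/r$, and so small that the normalized remainders have relative entropy at most $\kappa_t$. Apply (i) and (ii) to the remainders. Exactness and equality of records persist, and the error bound grows by at most $1/r$.

On block 0, $\mathbb P(W_k=1\mid Z)$ is not a function of $Z^i$ for any $i\ne k$. This gives the first regularity condition.

If $j\notin A$, the two atoms of block $j$ have the same $Z^A$. But $\mathbb E[\tau\mid Z^{A\cup\{j\}}]$ equals $t$ on one and $t'$ on the other. This gives the second condition. ∎

## C Proof of Theorem 4.2

Split the coordinates of $s=2w-1$ into $b$ groups of $n$ pairs. Let $Q_j(w)$ be the sum of the $n$ pair products in group $j$. It is never zero, since $n$ is odd. Take uniform modifiers in both worlds, and
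$$g=\sum_{j=1}^b2^j\operatorname{sign}Q_j,\qquad g'=-g .$$

*(i) Hypotheses.* Both effects are uniform on the same $2^b$ values. Every level set is invariant under $w\mapsto\mathbf 1-w$, so its barycenter is the center of the cube. The profiles therefore agree.

Every level set contains a point with $|Q_j|=n\ge3$ for all $j$, together with all its neighbors. So it spans $\mathbb R^r$ affinely, and the center is interior to every $K_t$. Overlap holds.

*(ii) Error.* Suppose that the worlds share a record of error $\delta$. Let $\widehat W=\widehat W(Z)$ be the vector of optimal predictions. Write each effect value uniquely as $t=\sum_j2^j\chi_j(t)$ with $\chi_j(t)=\pm1$, and put
$$\Phi(t,w)=\sum_j\chi_j(t)Q_j(w).$$
Evaluated at the true effect and modifiers, $\Phi$ has mean $b\,\mathbb E|Q_1|$ in the first world and $-b\,\mathbb E|Q_1|$ in the second. The mean of $\Phi(\tau,\widehat W)$ is determined by the record, so it is the same in both.

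Changing one coordinate of $w$ changes $\Phi$ by at most 2. In each world, $\widehat W$ has $r\delta$ wrong coordinates on average. Hence $2b\,\mathbb E|Q_1|\le4r\delta$.

The variable $Q_1$ is a sum of $n$ independent signs, so Hölder's inequality gives
$$\mathbb E|Q_1|\ge\frac{(\mathbb EQ_1^2)^{3/2}}{(\mathbb EQ_1^4)^{1/2}}\ge\sqrt{n/3}.$$
Since $r=2nb$, we conclude that $\delta\ge\sqrt{b/(24r)}\ge\frac15\sqrt{b/r}$. ∎
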